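\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}
\parindent0pt
\parskip8pt

\title{\bf Nudging and thermoacoustic tomography in weak random media: the H\"older exponent $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thermoacoustic tomography (TAT) asks for the initial pressure of an acoustic wave. Back and forth nudging (BFN) computes this pressure at a geometric rate when an observability inequality holds. For smooth sound speeds the inequality is decided by the rays, but arbitrarily small H\"older perturbations can destroy it. In dimension $d\geq2$, we consider a known medium made of a smooth background and a small random $C^\alpha$ field, with independent, centred and bounded coefficients on all dyadic scales. We prove that if $\alpha>3/4$ and the background satisfies the visibility condition, then with high probability TAT is Lipschitz stable and BFN converges geometrically, for all objects at once. The sensor layer, which may be incomplete, and the observation time are those of the background. The exponent cannot be lowered in this class of fields: for each $\alpha<3/4$ we construct one for which both conclusions fail almost surely, for every small amplitude and every observation time.
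\end{abstract}

\section{Introduction}

In thermoacoustic tomography (TAT), a short electromagnetic pulse creates a pressure $f$ inside a body, and $f$ has to be recovered from the sound recorded outside. Bonnefond and Marinesque \cite{BM} proposed to do this with the \emph{back and forth nudging} (BFN) of Auroux and Blum \cite{AB}. They obtained a geometric rate for a constant speed and complete data in dimension three. Their experiments suggest that the method tolerates variable speeds and a limited view. They also point out the obstacle to a general theory, which is a condition of geometric optics that is hard to verify.

Stability in TAT \cite{SU}, like the observability of waves \cite{BLR} on which the geometric convergence of BFN rests \cite{RTW}, is usually proved under two assumptions:
\begin{itemize}
\item the \emph{regularity of the medium}, which allows one to define rays;
\item the \emph{visibility condition}, which asks that every ray through the object meet a sensor.
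\end{itemize}
A tissue, however, has weak and disordered heterogeneities on many scales, and one can hope to check visibility only for a smooth average of its sound speed. We ask how rough the heterogeneities can be before this check becomes irrelevant.

In the H\"older scale, the deterministic answer is one derivative. Burq, Dehman and Le Rousseau \cite{BDL} proved observability under the geometric control condition for $C^1$ metrics on compact manifolds, and showed that it survives small Lipschitz perturbations. Castro and Zuazua \cite{CZ} showed that it can fail for densities in $C^\alpha$, for any $\alpha<1$. The positive results for rougher coefficients that we know of use a special structure, such as one space dimension \cite{FZ}, smooth interfaces \cite{SU2} or radial monotonicity \cite{GPS}. Semiclassical limits with rough forces have been obtained in \cite{AFFGP}, but on average over the initial data, whereas observability concerns the worst initial data.

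We show that disorder lowers the threshold from $1$ to $3/4$. If a smooth background satisfies the visibility condition, a small random $C^\alpha$ perturbation with $\alpha>3/4$ preserves, with high probability, Lipschitz stability and the geometric convergence of BFN (Theorem~\ref{main}). The medium may be nowhere Lipschitz, and the object may be chosen after the medium has been drawn. For $\alpha<3/4$ the statement is false in the same class of random fields (Theorem~\ref{sharp}).

The exponent has a simple heuristic explanation. A ray that travels a distance $L$ through independent cells of size $\ell$ and contrast $\ell^\alpha$ is deflected by about $\ell^\alpha(L/\ell)^{1/2}$. It drifts by one cell when $L=\ell^{1-2\alpha/3}$. Beyond this distance, exceptional rays can select cells that always push them to the same side, and they feel a mean force $\ell/L^2=\ell^{4\alpha/3-1}$. This force is small exactly when $\alpha>3/4$. The length $L$ is known as the distance to the first caustics in a random medium \cite{KW}, and the scaling is that of collective pinning \cite{LO}.

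The proof has three ingredients. We first control all the rays of the smoothed media, and all the rays perturbed by small kicks, by averaging along curves in the spirit of \cite{Davie,CG}. We then propagate wave packets over short time steps, as in \cite{Smith,KT}. The scales finer than a packet are treated by operator norm bounds, which go back to Bourgain \cite{Bourgain}. Here we follow Black, Drogin and Hern\'andez \cite{BDH}, who combined the noncommutative Khintchine inequality with a subdivision of the Dyson series. Their comparison with the free evolution needs a small accumulated phase, which in our media holds only for a time that tends to zero with the wavelength. To reach times of order one, we dominate the evolved observables by the value functions of an optimal control problem for the kicked rays.

Section~\ref{pres} describes the model and the algorithm, and states the two theorems. They are proved in Sections~\ref{proof} and~\ref{optimal}.

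\subsection*{Notation}
\begin{itemize}
\item $B(x,r)$ is an open ball of $\R^d$, and $d\geq2$.
\item $\|\cdot\|$ is the norm of $L^2(\R^d)$ or an operator norm. The product $\scal{\cdot}{\cdot}$ is linear in its first argument, and $D=-\ii\nabla$.
\item $|I|$ is the length of an interval $I$, and $\Var w$ is the total variation of a function $w$ of time.
\item Constants $C$ may depend on the fixed data of Theorem~\ref{main} and on orders of differentiation or decay. They never depend on the amplitude, the scale, the frequency or the realization.
\end{itemize}

\section{Presentation of the method}\label{pres}

\subsection{The TAT problem in a rough medium}

Let $c$ be the sound speed and $\rho=c^{-2}$. Let $\Omega$ be a bounded open set. For a real $f\in H^1_0(\Omega)$, we denote by $u_f$ the finite energy solution of
\begin{equation}\label{wave}
\rho\,\partial_t^2u-\Delta u=0\ \text{ in }\R\times\R^d,\qquad u(0)=f,\quad\partial_tu(0)=0 .
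\end{equation}
It is even in $t$, and its energy $E_u=\frac12\int(\rho|\partial_tu|^2+|\nabla u|^2)$ is conserved. As in \cite{BM}, the sensors are described by a function $\phi\geq0$, for instance a thin layer around a piece of surface. We assume that $\phi$ is continuous with compact support. The data are the values of $p_{\rm data}=u_f+p_{\rm noise}$ on $(0,T)\times\{\phi>0\}$, and $\rho$ is known.

Let $\rho_0$ be smooth, positive and equal to $1$ outside a compact set. Put $\ell_j=2^{-j}$. We call \emph{atoms} a family of deterministic real functions $\psi_{j,m}$, with $j\geq1$ and $m\in\Z^d$, such that
\begin{equation}\label{atoms}
\supp\psi_{j,m}\subset B(\ell_jm,K\ell_j)\cap B(0,K),\qquad\|\nabla^n\psi_{j,m}\|_\infty\leq K_n\ell_j^{-n}\quad(n\geq0).
\end{equation}
Let $\omega_{j,m}$ be independent centred random variables with values in $[-1,1]$. Our medium is
\begin{equation}\label{model}
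\rho=\rho_0+\sigma\sum_{j\geq1}\ell_j^\alpha\sum_m\omega_{j,m}\psi_{j,m},\qquad0<\alpha<1 .
\end{equation}
It always belongs to $C^\alpha$, and it is positive when $\sigma>0$ is small.

\begin{Remark}\rm
Every compactly supported $C^\alpha$ function is a sum $\sum\ell_j^\alpha\psi_{j,m}$: localize the differences of its successive mollifications. So \eqref{model} contains a randomization of any H\"older perturbation.

The basic example has random signs $\omega_{j,m}$ and $\psi_{j,m}(x)=\psi(2^jx-m)$ throughout a region, with $\psi\neq0$. Changing one sign shows that an increment of size $\sigma\ell_j^\alpha/C$ occurs across a given atom with probability at least $1/2$. By the zero--one law, $\rho$ is then almost surely not $C^{\alpha'}$ on any ball of the region, for any $\alpha'>\alpha$.
\end{Remark}

\subsection{Reduction to a fixed frequency}\label{reduction}

Assume here that $3/4<\alpha<1$. At the frequency $1/h$, equation \eqref{wave} becomes $P_hw=0$, where
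$$P_h=-\tfrac{h^2}{2}\Delta+V,\qquad V=-\rho/2=V_0+V_1+V_2+\cdots .$$
Here $V_0=-\rho_0/2$, and $V_j$ comes from the terms of level $j$ in \eqref{model}. We set
$$V_{\leq j}=V_0+\dots+V_j,\qquad H_j(y,\xi)=\tfrac12|\xi|^2+V_{\leq j}(y),\qquad e_0=\tfrac18\min\rho_0 .$$
We take $\sigma\leq1$ so small that $\sum_{j\geq1}\|V_j\|_\infty\leq e_0/8$ for every realization. Then
\begin{equation}\label{size}
V_{\leq j}\leq-3e_0,\qquad\|\nabla^nV_{\leq j}\|_\infty\leq C\ell_j^{\alpha-n}\quad(n\geq1).
\end{equation}
There are fixed $v_2>v_1>0$ such that $|H_j(y,\xi)|\leq e_0$ implies $v_1\leq|\xi|\leq v_2$. The velocities in this range are called \emph{admissible}.

Since $\alpha>3/4$, we can fix $\beta$ with $1-2\alpha/3<\beta<1/2$. Then
\begin{equation}\label{exponents}
\delta:=1-2\beta>0,\quad\eta:=\tfrac14\big(\alpha+\tfrac32\beta-\tfrac32\big)\in\big(0,\tfrac1{16}\big),\quad\alpha+\beta>1,\quad2\alpha+\beta>2 .
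\end{equation}
To the scale $\ell_j$ we attach a time and an angle,
$$L_j=\kappa\ell_j^\beta,\qquad\theta_j=\ell_j/L_j,\qquad\text{so that}\quad\theta_j/L_j=\kappa^{-2}\ell_j^\delta .$$
The constant $\kappa\in(0,1]$ is fixed so that, for all $j$,
\begin{equation}\label{kappa}
L_j\|\nabla V_{\leq j}\|_\infty+L_j\|\nabla V_{\leq j-1}\|_\infty\leq v_1/2,\qquad L_j^2\|\nabla^2V_0\|_\infty\leq10^{-3}.
\end{equation}

For $0<h\leq h_0$, with $h_0$ small, let $J=J(h)$ be the largest integer such that $\ell_J\theta_J\geq h$. We write $\ell,L,\theta$ for $\ell_J,L_J,\theta_J$. Thus $h\leq\ell\theta\leq4h$ and $h\leq\ell\leq\theta$. We split
$$P_h=P^\flat+W,\qquad P^\flat=-\tfrac{h^2}2\Delta+V_{\leq J},\qquad W=\sum_{j>J}V_j,$$
and define
$$\Pi=\mathbf 1_{[-e_0,e_0]}(P^\flat),\quad\tilde P=P^\flat+\Pi W\Pi,\quad U(t)=e^{-\ii tP^\flat/h},\quad\tilde U(t)=e^{-\ii t\tilde P/h}.$$
The Hamiltonian flows of $H_J$ and $H_0$ are denoted by $\Phi_t$ and $\Phi^0_t$. In phase space we use the norm $|(y,\xi)|_*=|y|/\ell+|\xi|/\theta$.

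\subsection{Some useful facts}

Besides elementary pseudodifferential calculus, we use five known results.

\textbf{(F1)} \emph{Landau--Kolmogorov inequality.} For $0<n<N$, a smooth bounded function $F$ on $\R^d$, or on $\R$ with values in a Banach space, satisfies $\|\nabla^nF\|_\infty\leq C\|F\|_\infty^{1-n/N}\|\nabla^NF\|_\infty^{n/N}$.

\textbf{(F2)} \emph{Noncommutative Khintchine inequality} \cite{LP}. Let $S_m$ be finitely many self-adjoint Hilbert--Schmidt operators, and let $\omega_m\in[-1,1]$ be independent and centred. Then $\mathbb E\tr(\sum\omega_mS_m)^{2n}\leq(Cn)^n\tr(\sum S_m^2)^n$. (Symmetrization reduces this to random signs.) If $\|\sum S_m^2\|\leq v$ and $\tr\sum S_m^2\leq Nv$ with $N\geq1$, Markov's inequality gives
$$\mathbb P\Big(\big\|\textstyle\sum\omega_mS_m\big\|>\lambda\sqrt v\Big)\leq CNe^{-\lambda^2/C}.$$

\textbf{(F3)} \emph{Tataru's theorem}, in the form of \cite[Appendix A]{SU}. An $H^1_{\rm loc}$ solution of $\rho_0\partial_t^2u=\Delta u$ that vanishes near $[-T,T]\times\{x_0\}$ vanishes for $|t|+\operatorname{dist}(x,x_0)<T$. The distance is that of the metric $\rho_0\ud x^2$.

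\textbf{(F4)} \emph{Defect measures} \cite{Gerard}. If $v_n\rightharpoonup0$ in $L^2_{\rm loc}(\R^{1+d})$, there are a subsequence and a measure $\mu\geq0$ on $\R^{1+d}\times\mathbb S^d$ such that $\scal{Av_n}{v_n}\to\int a\ud\mu$ for every classical pseudodifferential operator $A$ of order $0$ with compactly supported kernel and principal symbol $a$. If $Pv_n\to0$ in $H^{-2}_{\rm loc}$ for a second order operator $P$ with smooth coefficients, then $\mu$ is carried by the characteristic set of $P$.

\textbf{(F5)} \emph{Gaussian beams} \cite{Ralston}. Suppose that a geodesic of $\rho\ud x^2$ of length $2T$ lies in an open set $O$ where $\rho$ is smooth. Then there are real smooth functions $v_n$, compactly supported in $[-T,T]\times O$, such that $\|\nabla v_n(0)\|=1$ and $(\rho\partial_t^2-\Delta)v_n\to0$ in $L^2((-T,T)\times\R^d)$.

\subsection{Nudging}

Let $Q:H^1(\R^d)\to H^1_0(\Omega)$ be the orthogonal projection for the norm $\|\nabla\cdot\|$. The following algorithm is that of \cite{BM}, except that $Q$ replaces a sharp cutoff, which does not preserve $H^1$.

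\begin{Definition}[One BFN iteration with gain $k>0$]\rm
Let $f_n\in H^1_0(\Omega)$ be the current estimate.
\begin{enumerate}
\item {\sf [Forward step]} Compute $p=u_{f_n}$ up to the time $T$.
\item {\sf [Backward step]} Starting from the Cauchy data of $p$ at $t=T$, solve down to $t=0$
$$\rho\,\partial_t^2\tilde p-\Delta\tilde p=k\phi\,\partial_t(\tilde p-p_{\rm data}).$$
\item {\sf [Update]} Set $f_{n+1}=Q\tilde p(0)$.
\end{enumerate}
\end{Definition}

Without noise, $f_{n+1}-f=\mathcal K(f_n-f)$ for a linear operator $\mathcal K$ on $H^1_0(\Omega)$. We make two assumptions:
\begin{itemize}
\item[($i$)] the medium is given by \eqref{model}, with $3/4<\alpha<1$;
\item[($ii$)] every unit speed geodesic $x(t)$ of the background metric $\rho_0\ud x^2$ with $x(0)\in\overline\Omega$ satisfies $\phi(x(t))>0$ for some $t\in(-T,T)$.
\end{itemize}
For example, ($ii$) holds with $\rho_0=1$ and $T=2$ if $\phi>0$ on the upper unit half-sphere and $\overline\Omega$ lies in the open upper half-ball.

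\begin{Theorem}\label{main}
Assume ($i$) and ($ii$). There are $\sigma_0,C_*>0$, depending only on $d,\alpha,\rho_0,\Omega,\phi,T$ and the constants in \eqref{atoms}, such that for $0<\sigma\leq\sigma_0$ the following holds with probability at least $1-C_*\exp(-1/(C_*\sigma^2))$. For every $f\in H^1_0(\Omega)$,
\begin{equation}\label{obs}
\|\nabla f\|^2\leq C_*\int_0^T\!\!\int\phi\,|\partial_tu_f|^2 .
\end{equation}
Moreover, for every $k>0$ and every first guess $f_0\in H^1_0(\Omega)$,
\begin{equation}\label{rate}
\|\nabla(f_n-f)\|\leq s^n\|\nabla(f_0-f)\|+\frac1{1-s}\Big(\frac k2\int_0^T\!\!\int\phi\,|\partial_tp_{\rm noise}|^2\Big)^{1/2},
\end{equation}
where $s^2=1-2kC_*^{-1}(1+2kT\|\phi/\rho_0\|_\infty)^{-2}<1$.
\end{Theorem}

Since atoms may vanish, the theorem covers media with a single correlation length $\ell_j$ and a contrast $\sigma\ell_j^\alpha$, uniformly in $j$. A small Lipschitz norm would require a contrast much smaller than $\ell_j$.

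\begin{Theorem}\label{sharp}
Let $0<\alpha<3/4$, $\rho_0=1$ and $\Omega=B(0,1)$, and let the $\omega_{j,m}$ be random signs. There are atoms supported in $B(0,1/2)$ and $\sigma_1>0$ such that the following holds almost surely. For all $\sigma\in(0,\sigma_1)$, all $T,k>0$ and all $\phi$ vanishing on $B(0,1/2)$, inequality \eqref{obs} fails for every constant, and $\mathcal K$ has spectral radius $1$.
\end{Theorem}

\section{Proof of Theorem~\ref{main}}\label{proof}

\subsection{Good media}

A \emph{reference curve of level $j$} is a solution of $\gamma''=-\nabla V_{\leq j-1}(\gamma)$ on $[0,L_j]$ such that $\gamma(0)\in(\ell_j^2/d)\Z^d$ and $\gamma'(0)$ belongs to a fixed $\ell_j^2$-net of the admissible velocities, with $O(\ell_j^{-2d})$ elements. For $j>J(h)$, put
$$Y_j(I)=\int_I\Pi U(t)^*V_jU(t)\Pi\ud t,\qquad r_j=\max(\ell_j,h).$$
The norm of $Y_j(I)$ depends on $I$ only through $|I|$. Let $\mathcal S$ be the set of the numbers $n^{-1/2}\leq h_0$, with $n$ an integer.

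\begin{Definition}\rm
A realization of \eqref{model} is \emph{$\e$-good} if $\sigma\leq\e$ and the next two bounds hold. For all $j\geq1$, all reference curves $\gamma$ of level $j$, all $t\in[0,L_j]$ and all $x\in\R^d$,
\begin{equation}\label{G1}
\Big|\int_0^tV_j(\gamma(t')+x)\ud t'\Big|\leq\e\,\theta_j\ell_j^{1+\eta}.
\end{equation}
For all $h\in\mathcal S$, all $j>J(h)$ and all $I$ of length $2^{-n}L\geq h^{10}$, with $n\geq0$,
\begin{equation}\label{G2}
\|Y_j(I)\|\leq\ell_j^{\alpha-\eta}(r_j|I|)^{1/2}.
\end{equation}
\end{Definition}

From now on, $\e$ is below a small fixed constant. The constants $C$ do not depend on it.

\begin{Lemma}\label{prob}
If $\sigma\leq\e$, the medium is $\e$-good with probability at least $1-C\exp(-\e^2/(C\sigma^2))$.
\end{Lemma}

\begin{proof}
Fix $j$ and condition on the levels below $j$. This fixes the reference curves of level $j$, and also $U$ and $\Pi$ whenever $J(h)<j$.

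\emph{The bound \eqref{G1}.} By \eqref{kappa}, the velocity of $\gamma$ stays within $v_1/2$ of its initial value. So $\gamma+x$ spends a time at most $C\ell_j$ in the support of each atom. These supports have bounded overlap. The integral in \eqref{G1} is therefore a sum $\sum_mc_m\omega_{j,m}$ with $\sum c_m^2\leq C\sigma^2\ell_j^{2\alpha+1}L_j$. By Hoeffding's inequality and \eqref{exponents}, it exceeds half of the required bound with probability at most
$$2\exp\big(-\e^2\ell_j^{-6\eta}/(C\sigma^2)\big).$$
The reference curves that start outside a fixed ball are straight, so up to translation there are at most $C\ell_j^{-C}$ curves. For each one, only the $x$ in a ball of bounded radius matter. The integral is $C\sigma\ell_j^{\alpha-1}$-Lipschitz in $(t,x)$, so it suffices to test a net of mesh $\ell_j^3/C$. We sum over the curves, the nets and $j$.

\emph{The time spent by a wave in a ball.} We claim that, for a large fixed $C_1$,
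\begin{equation}\label{sojourn}
\Big\|\int_0^L\Pi U(t)^*\mathbf 1_{B(x_0,r)}U(t)\Pi\ud t\Big\|\leq Cr\qquad(r\geq C_1h).
\end{equation}
Let $F=(r^2+|x-x_0|^2)^{1/2}$ and $q=r^2/F^3$. Then $|\nabla F|\leq1$, $\nabla^2F\geq q\,\mathrm{Id}$ and $|\Delta^2F|+|\Delta q|\leq Cq/r^2$. Set $S=\int_0^L\Pi U^*qU\Pi\ud t$, and let $u=U(t)u_0$ with $u_0=\Pi u_0$ of norm $1$. Then $\|h\nabla u\|\leq C$, and the Morawetz identity reads
$$\frac{\mathrm d}{\mathrm dt}\operatorname{Re}\scal{\nabla F\cdot hDu}{u}=\scal{(\nabla^2F)h\nabla u}{h\nabla u}-\int\Big(\frac{h^2}4\Delta^2F+\nabla F\cdot\nabla V_{\leq J}\Big)|u|^2 .$$
With \eqref{kappa}, it gives $\int_0^L\!\int q|h\nabla u|^2\leq C+C(h/r)^2\|S\|$. On the other hand,
$$\int q|h\nabla u|^2=2\operatorname{Re}\scal{qu}{P^\flat u}+\int\Big(\frac{h^2}2\Delta q-2qV_{\leq J}\Big)|u|^2 .$$
The time integral of $\scal{qu}{P^\flat u}$ is $\scal{Su_0}{P^\flat u_0}$, of modulus at most $e_0\|S\|$. By \eqref{size},
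$$6e_0\scal{Su_0}{u_0}\leq C+\big(2e_0+C(h/r)^2\big)\|S\|.$$
Taking the supremum over $u_0$ gives $\|S\|\leq C$. Since $q\geq1/(3r)$ on the ball, \eqref{sojourn} follows.

\emph{The bound \eqref{G2}.} Let $S_m=\int_I\Pi U^*\psi_{j,m}U\Pi\ud t$, and let $S_m^+$ be the same integral with $|\psi_{j,m}|$. Let $G$ send $u_0$ to $|\psi_{j,m}|^{1/2}U(\cdot)\Pi u_0\in L^2(I\times\R^d)$. Then $S_m^+=G^*G$ and $S_m=G^*\operatorname{sgn}(\psi_{j,m})G$. Hence $S_m^2\leq\|S_m^+\|S_m^+\leq Cr_jS_m^+$ by \eqref{sojourn}, and
$$\sum_mS_m^2\leq Cr_j\int_I\Pi U^*\mathbf 1_{B(0,K)}U\Pi\ud t .$$
The right side has norm at most $Cr_j|I|$. Its trace is at most $Ch^{-d}r_j|I|$, because $\Pi\leq Ce^{-P^\flat}$ and the kernel of $e^{-P^\flat}$ is $O(h^{-d})$, the potential being bounded. By (F2), \eqref{G2} fails with probability at most $Ch^{-d}\exp(-\ell_j^{-2\eta}/(C\sigma^2))$. Finally, $J(h)<j$ implies $h>\ell_j^2$. So for each $j$ there are at most $C\ell_j^{-C}$ pairs $(h,|I|)$, and we can sum again.
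\end{proof}

The rest of the proof is deterministic. All the estimates are uniform over the $\e$-good media.

\subsection{Perturbed rays}

Curves are now piecewise $C^1$, with finitely many jumps, on an open interval $I=(t_0,t_1)$. Reference curves are shifted in time so as to start at $t_0$.

\begin{Lemma}\label{average}
Let $|I|\leq L_j$, let $\gamma$ be a reference curve of level $j$, and suppose that $\Var(y-\gamma)\leq10\ell_j$ on $I$. Then for all $n\geq1$, all $x\in\R^d$ and all intervals $I'\subset I$,
$$\Big|\int_{I'}\nabla^nV_j(y(t)+x)\ud t\Big|\leq C\e\,\theta_j\ell_j^{1-n}.$$
\end{Lemma}

\begin{proof}
Let $\Psi(t,x)$ be the integral in \eqref{G1}. We have $|\nabla_x^N\Psi|\leq C\e\ell_j^{-N}$. By \eqref{G1} and (F1) with $N$ large, $|\nabla_x^n\Psi|\leq C\e\theta_j\ell_j^{1-n}$ for every $n$. Put $w=y-\gamma+x$. By the chain rule, the integral in the lemma differs from the increment of $\nabla_x^n\Psi(t,w(t))$ over $I'$ by at most $\|\nabla_x^{n+1}\Psi\|_\infty\Var w$.
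\end{proof}

We say that $y$ is \emph{$j$-regular} on $I$ if $|I|\leq L_j$ and $\Var(y-\gamma)\leq5\ell_j$ for some reference curve $\gamma$ of level $j$. We say that $(y,\xi)$ is a \emph{$j$-orbit} on $I$ if $|I|\leq L_j$, the velocity $\xi(t_0+)$ is admissible, and
$$y(t)=y(t_0+)+\int_{t_0}^t\xi+R_1(t),\qquad\xi(t)=\xi(t_0+)-\int_{t_0}^t\nabla V_{\leq j}(y)+R_2(t),$$
with $\Var R_1\leq\ell_j$ and $\sup|R_2|\leq\theta_j$.

\begin{Lemma}\label{regular}
A $j$-orbit is $i$-regular for all $1\leq i\leq j$.
\end{Lemma}

\begin{proof}
We use induction on $j$. Choose a reference curve $\gamma$ of level $j$ whose initial position and velocity are within $\ell_j^2$ of those of the orbit. If $j\geq2$, then $(\gamma,\gamma')$ is a $(j-1)$-orbit, so $\gamma$ is $i$-regular for $i<j$. Put $w=y-\gamma$.

Consider an interval $(t_0,t_*)\subset I$ on which $\int|\xi-\gamma'|\leq4\ell_j$. There $\Var w\leq5\ell_j$ and $|w|\leq6\ell_j$. Lemma~\ref{average} applies to $y$ at level $j$, and gives
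\begin{equation}\label{ownlevel}
\Big|\int_{t_0}^t\nabla V_j(y)\Big|\leq C\e\theta_j\leq\theta_j/4 .
\end{equation}
It also applies to $\gamma+\lambda w$, for $0\leq\lambda\leq1$, at every level $i<j$. Hence
$$Z(t)=\int_{t_0}^t\!\int_0^1\nabla^2V_{\leq j-1}(\gamma+\lambda w)\ud\lambda\ud t'$$
satisfies
\begin{equation}\label{hess}
|Z|\leq L_j\|\nabla^2V_0\|_\infty+C\e\sum_{i\leq j}L_i^{-1}\leq\frac1{100L_j}.
\end{equation}
Now $\nabla V_{\leq j-1}(y)-\nabla V_{\leq j-1}(\gamma)=Z'w$, and integration by parts gives $|\int_{t_0}^tZ'w|\leq11\ell_j\sup|Z|\leq\theta_j/2$. Therefore
$$|\xi-\gamma'|\leq\ell_j^2+\theta_j+\theta_j/4+\theta_j/2\leq3\theta_j,$$
and $\int_{t_0}^{t_*}|\xi-\gamma'|\leq3\ell_j$. By continuity in $t_*$, these bounds hold on all of $I$. So $y$ is $j$-regular. If $j\geq2$, then \eqref{ownlevel} and $\frac54\theta_j\leq\theta_{j-1}$ show that $(y,\xi)$ is a $(j-1)$-orbit, and the induction hypothesis applies to it.
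\end{proof}

In particular, let $y(t)$ be an exact trajectory of $H_J$ with $|H_J|\leq e_0$. It is a $J$-orbit on intervals of length $L$. Summing Lemma~\ref{average} over the levels gives
\begin{equation}\label{along}
\sup_{|t|\leq L,\ x\in\R^d}\Big|\int_0^t\nabla^nV_{\leq J}(y(t')+x)\ud t'\Big|\leq C\theta\ell^{1-n}\qquad(n\geq2).
\end{equation}
For $n=2$ the bound is $1/(100L)$, as in \eqref{hess}. Integrating by parts in the linearized equation $w''=-\nabla^2V_{\leq J}(y)w$, we find, on $|t|\leq L$,
$$\sup|w'|\leq|w'(0)|+\frac{|w(0)|+2L\sup|w'|}{100L}.$$
Consequently, for the norm $|\cdot|_*$,
\begin{equation}\label{lip}
\|\mathrm d\Phi_t(z)\|\leq C\qquad\text{if }|H_J(z)|\leq e_0\text{ and }|t|\leq L .
\end{equation}

The next lemma concerns times of order one. The kicks in it may be chosen with full knowledge of the medium.

\begin{Lemma}\label{chain}
Let $h$ be small and $nL\leq1$. Let $z_0,\dots,z_n\in\R^{2d}$ satisfy
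$$\theta\sum_{r<n}|z_{r+1}-\Phi_Lz_r|_*\leq\ell^{\delta/2},$$
and suppose that $|H_0|\leq e_0/4$ at $z_0$ or at $z_n$. Then $|H_J(z_r)|\leq e_0/2$ for all $r$, and
$$|z_n-\Phi^0_{nL}z_0|\leq C(\e+\ell^{\delta/2}).$$
\end{Lemma}

\begin{proof}
Let $(y,\xi)(t)=\Phi_{t-rL}z_r$ for $rL\leq t<(r+1)L$. Let $\nu$ be the measure with mass $\theta|z_{r+1}-\Phi_Lz_r|_*$ at the time $(r+1)L$. The jumps of $\xi$ are bounded by the masses of $\nu$, and those of $y$ by $L$ times these masses. By \eqref{kappa}, as long as $|H_J|\leq e_0$, a jump changes $H_J$ by at most $C$ times its mass. Since $|H_J|\leq3e_0/8$ at one end, the first assertion follows. In particular, all the velocities are admissible.

For $1\leq j\leq J$, define the measure
$$\mu_j(I)=\frac{\theta_j}{L_j}|I|+\Big(\frac{\ell_j}{\ell}\Big)^{\delta/2}\nu(I).$$
Note that $\mu_i\leq2^{-(i-j)\delta/2}\mu_j$ for $i\geq j$. We prove by descending induction on $j$ that, for every open interval $I\subset(0,nL)$,
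\begin{equation}\label{force}
\Big|\int_I\nabla V_j(y)\Big|\leq C_2\e\big(\theta_j+\mu_j(I)\big),
\end{equation}
where $C_2$ is twice the constant of Lemma~\ref{average} for first derivatives.

Suppose first that $\mu_j(I)\leq\theta_j/2$. Then $|I|\leq L_j$, and the jumps of $y$ add up to at most $L\nu(I)\leq\ell_j$. The remainder $R_2$ consists of the jumps of $\xi$ and the forces of the levels $j<i\leq J$. By the induction hypothesis, which is empty for $j=J$,
$$\sup|R_2|\leq\nu(I)+C_2\e\sum_{j<i\leq J}\big(\theta_i+\mu_i(I)\big)\leq\theta_j/2+C\e\theta_j\leq\theta_j .$$
So $(y,\xi)$ is a $j$-orbit on $I$. By Lemmas~\ref{regular} and~\ref{average}, the integral in \eqref{force} is at most $C_2\e\theta_j/2$.

A general $I$ can be cut, from left to right and with maximal pieces, into at most $1+2\mu_j(I)/\theta_j$ open intervals of this kind. Indeed, each piece except the last has mass at least $\theta_j/2$ once its right endpoint is added. This proves \eqref{force}.

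The total mass of $\mu_j$ on $[0,1]$ is at most $C\ell_j^{\delta/2}$. Summing \eqref{force} gives $|\int_0^t\nabla(V_{\leq J}-V_0)(y)|\leq C\e$. Thus $(y,\xi)$ solves the integral form of Hamilton's equations for $H_0$ up to $O(\e+\ell^{\delta/2})$, and Gronwall's lemma concludes.
\end{proof}

\subsection{Waves during one time step}

For $z=(y,\xi)$, define the wave packet
$$g_z(x)=(\pi\ell^2)^{-d/4}\exp\Big(\frac\ii h\xi\cdot(x-y)-\frac{|x-y|^2}{2\ell^2}\Big).$$
Phase space carries the measure $(2\pi h)^{-d}\ud z$, for which the unit ball of $|\cdot|_*$ has a volume of order one. The map $\mathcal Bu(z)=\scal u{g_z}$ is an isometry, and we set $\Op(a)=\mathcal B^*a\mathcal B$. This quantization preserves order, and $\|\Op(a)\|\leq\|a\|_\infty$.

\begin{Lemma}\label{packet}
If $|H_J(z)|\leq e_0$ and $|t|\leq L$, then for all $N$ and $z'$,
$$|\scal{U(t)g_z}{g_{z'}}|\leq C(1+|z'-\Phi_tz|_*)^{-N}.$$
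If $|H_J(z)|\leq e_0/2$, then $\|(1-\Pi)g_z\|=O(h^\infty)$.
\end{Lemma}

\begin{proof}
Let $(y,\xi)=\Phi_tz$, and let $S(t)=\int_0^t(|\xi|^2/2-V_{\leq J}(y))$. Write
$$U(t)g_z(x)=\ell^{-d/2}e^{\ii(S+\xi\cdot(x-y))/h}\,v(\tau,X),\qquad\tau=\frac tL,\quad X=\frac{x-y}\ell .$$
Then $v(0)$ is a fixed Gaussian, and $\ii\partial_\tau v=\frac h{2\ell\theta}D^2v+(\partial_\tau\Theta)v$, where
$$\Theta(\tau,X)=\frac1h\int_0^{\tau L}\big[V_{\leq J}(y+\ell X)-V_{\leq J}(y)-\ell X\cdot\nabla V_{\leq J}(y)\big]\ud t .$$
The function $\Theta$ and its gradient vanish at $X=0$. By \eqref{along}, all its $X$-derivatives of order at least two are uniformly bounded. The Schwartz function $\tilde v=e^{\ii\Theta}v$ solves
$$\ii\partial_\tau\tilde v=\frac h{2\ell\theta}(D-\nabla\Theta)^2\tilde v .$$
Let $\mathcal P_n$ denote the polynomials of degree at most $n$ in $X$ and $D$ whose coefficients are uniformly bounded with all their $X$-derivatives. By Taylor's formula, $\nabla\Theta\in\mathcal P_1$. The commutators of $(D-\nabla\Theta)^2$ with the components of $X$ and $D$ lie in $\mathcal P_1$. So its commutator with a monomial of degree $n$ lies in $\mathcal P_n$. Since the operator is symmetric, Gronwall's lemma bounds every norm $\|X^{\mu}D^{\mu'}\tilde v\|$ uniformly for $|\tau|\leq1$. Hence $v$ stays in a bounded set of the Schwartz space, which gives the first estimate.

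In the same variables at $t=0$, the operator $P^\flat-H_J(z)$ becomes
$$\frac h\ell\,\xi\cdot D+\frac{h^2}{2\ell^2}D^2+V_{\leq J}(y+\ell X)-V_{\leq J}(y).$$
It lies in $\theta\mathcal P_2$, by \eqref{size} and $\ell^\alpha\leq\theta$. So $\|(P^\flat-H_J(z))^Ng_z\|\leq C\theta^N$. As $\theta$ is comparable to a positive power of $h$, the spectral theorem gives the second estimate.
\end{proof}

Set
\begin{equation}\label{M}
M=\theta\ell^{-\delta/2},\qquad\text{so that}\quad M\geq\theta\geq h,\qquad M/L=\kappa^{-2}\ell^{\delta/2}.
\end{equation}
Let $\mathcal A(C_0)$ be the set of real functions $a$ with $|a|\leq1$ that are $C_0M$-Lipschitz for $|\cdot|_*$ and supported in $\{|H_J|\leq e_0/2,\ |y|\leq C_0\}$. By \eqref{lip}, composition with $\Phi_t$ for $|t|\leq L$ maps $\mathcal A(C_0)$ into $\mathcal A(C_0')$, for a constant $C_0'$ independent of $h$. In the next lemma, constants depend on $C_0$.

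\begin{Lemma}\label{step}
For small $h\in\mathcal S$, $a\in\mathcal A(C_0)$ and $0\leq t\leq L$,
$$\|(1-\Pi)\Op(a)\|=O(h^\infty),\qquad\|\tilde U(t)^*\Op(a)\tilde U(t)-\Op(a\circ\Phi_t)\|\leq CM .$$
\end{Lemma}

\begin{proof}
The first bound follows from Lemma~\ref{packet}, since $\supp a$ has measure $O(h^{-d})$. Put $A=\Op(a)$ and $a_t=a\circ\Phi_{-t}$ for $|t|\leq L$.

\emph{Step 1: the coarse scales.} The operator $\mathcal U=\mathcal BU(t)\mathcal B^*$ has the kernel $\scal{U(t)g_z}{g_{z'}}$. The kernel of $G=\mathcal Ua-a_t\mathcal U$ is this one multiplied by $a(z)-a_t(z')$. It vanishes unless $z\in\supp a$ or $z'\in\supp a_t$. We apply Lemma~\ref{packet} to $U(t)g_z$ in the first case and to $U(-t)g_{z'}$ in the second. This gives
$$|G(z',z)|\leq CM\big[(1+|z'-\Phi_tz|_*)^{-N}+(1+|z-\Phi_{-t}z'|_*)^{-N}\big].$$
Since $\Phi_t$ preserves the measure, the integrals of $|G|$ in either variable are $O(M)$. Let $A(t)=U(t)AU(t)^*$. We have
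\begin{equation}\label{At}
\mathcal BA(t)\mathcal B^*=a_t\mathcal B\mathcal B^*+\mathcal E,\qquad\mathcal E=G\,\mathcal U^*,
\end{equation}
and Schur's test yields
\begin{equation}\label{coarse}
\|A(t)-\Op(a_t)\|\leq CM .
\end{equation}
The kernel of $\mathcal E$ is $O(M)$, because that of $\mathcal U$ is bounded by $1$. It is also $O((1+|z-z'|_*)^{-N})$ for every $N$, because by Lemma~\ref{packet} the two other terms in \eqref{At} have this decay. So for every $\lambda>0$ and $N$,
\begin{equation}\label{Ekernel}
|\mathcal E(z',z)|\leq C_{\lambda,N}\,Mh^{-\lambda}(1+|z-z'|_*)^{-N}.
\end{equation}

\emph{Step 2: commutators with the fine scales.} Let $j>J$ with $\ell_j\geq h$, and put $R=\ell/\ell_j\in[1,1/h]$. For an operator $X$, write $\hat X=\mathcal BX\mathcal B^*$ and
$$|X|_n=\sup_{z,z'}|\hat X(z',z)|\,(1+|z-z'|_*/R)^n .$$
Schur's test gives $\|X\|\leq CR^{2d}|X|_{2d+1}$. We have $|V_j|_n\leq C$ for every $n$. Indeed, $\scal{V_jg_z}{g_{z'}}$ has Gaussian decay in $|y-y'|/\ell$, and each integration by parts gains $h/(\ell_j|\xi-\xi'|)\leq R\theta/|\xi-\xi'|$.

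By \eqref{At} and its adjoint, the transform of $[A(t),X]$ is $[a_t,\hat X]+\mathcal E\hat X-\hat X\mathcal E^*$. With \eqref{Ekernel}, this gives
$$|[A(t),X]|_{n-1}\leq CMh^{-\lambda}R\,|X|_n .$$
We iterate $N$ times from $X=V_j$, conjugate by $U(t)$ and integrate over $I\subset[0,L]$. Since $[A,\Pi]=O(h^\infty)$, the $N$-fold commutator satisfies
$$\|\operatorname{ad}_A^NY_j(I)\|\leq Ch^{-2d}(Mh^{-\lambda}R)^N .$$
Let $I$ be a dyadic subinterval of $[0,L]$ with $|I|\geq h^{10}$, and let $m_j$ be the right side of \eqref{G2}. Then $m_j\geq h^7$. We apply (F1), with $N$ large, to $\tau\mapsto e^{\ii\tau A}Y_j(I)e^{-\ii\tau A}$, and obtain
\begin{equation}\label{commY}
\|[A,Y_j(I)]\|\leq CMh^{-2\lambda}(\ell/r_j)\,m_j .
\end{equation}
This also holds when $\ell_j<h$, because then $\|[A,Y_j(I)]\|\leq2m_j$ and $M\ell/r_j\geq1$.

Introduce the submultiplicative norm $\|X\|_A=\|X\|+M^{-1}\|[A,X]\|$, and put $Y=\sum_{j>J}Y_j$. Since $\alpha-\eta>1/2$, we can sum \eqref{G2} and \eqref{commY}:
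$$h^{-1}\|Y(I)\|_A\leq Ch^{-1-2\lambda}\ell^{\alpha-\eta+1/2}|I|^{1/2}\leq Ch^{-2\lambda}\ell^{3\eta}(|I|/L)^{1/2}.$$
For a small fixed $\lambda$ and small $h$, we conclude that
\begin{equation}\label{Ysmall}
h^{-1}\|Y(I)\|_A\leq\zeta\,(|I|/L)^{1/2},\qquad\zeta:=\ell^\eta .
\end{equation}

\emph{Step 3: the Dyson series.} For $I=[t_0,t_1]$, let
$$\Gamma(I)=U(t_1)^*\tilde U(t_1-t_0)U(t_0),\qquad\mathcal R(I)=\Gamma(I)-1+\tfrac\ii hY(I).$$
The operator $\Gamma$ is the propagator generated by $h^{-1}U(t)^*\Pi W\Pi U(t)$, whose norm $\|\cdot\|_A$ is $O(h^{-2})$. Say that the dyadic intervals with $h^{10}\leq|I|<2h^{10}$ have generation $0$. For them,
$$\|\mathcal R(I)\|_A\leq Ch^{-4}|I|^2\leq\zeta^2|I|/L .$$
We claim that $\|\mathcal R(I)\|_A\leq(1+2n)\zeta^2|I|/L$ in generation $n$. There are $O(\log(1/h))$ generations, so $(1+2n)\zeta\leq1$ for small $h$. By \eqref{Ysmall}, the claim for $I$ implies
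\begin{equation}\label{Gamma}
\|\Gamma(I)-1\|_A\leq2\zeta(|I|/L)^{1/2}.
\end{equation}
If $I_1$ and $I_2$ are the two halves of $I$, then $\Gamma(I)=\Gamma(I_2)\Gamma(I_1)$, that is,
$$\mathcal R(I)=\mathcal R(I_1)+\mathcal R(I_2)+(\Gamma(I_2)-1)(\Gamma(I_1)-1).$$
By \eqref{Gamma}, the last term has norm at most $2\zeta^2|I|/L$. The claim follows by induction.

Any $[0,t]\subset[0,L]$ is a union of dyadic intervals of distinct lengths and of one interval shorter than $2h^{10}$. Multiplying the corresponding propagators gives $\|\Gamma([0,t])\|_A\leq C$, and so $\|[A,\Gamma([0,t])]\|\leq CM$.

We apply this last bound to the symbol $a\circ\Phi_t$ in place of $a$. Since $\tilde U(t)=U(t)\Gamma([0,t])$, the lemma follows from \eqref{coarse} at the time $-t$.
\end{proof}

\subsection{An estimate of Egorov type}

Lemma~\ref{step} cannot simply be iterated, because the Lipschitz constant of $a\circ\Phi_{nL}$ may grow exponentially with $n$. We shall replace the symbol by a Lipschitz majorant at each step. Lemma~\ref{chain} controls the total cost of doing so.

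In this subsection, $b$ is a fixed real function in $C_c^\infty(\{|H_0|<e_0/4\})$. The terms $o(1)$ tend to zero with $h$, for fixed $b$ and $\e$, uniformly over the $\e$-good media.

\begin{Proposition}\label{egorov}
For $h\in\mathcal S$,
$$\sup_{0\leq t\leq1}\|\tilde U(t)^*\Op(b)\tilde U(t)-\Op(b\circ\Phi_t^0)\|\leq C_b\,\e+o(1).$$
\end{Proposition}

\begin{proof}
We may assume that $|b|\leq1/2$. Define $a_0=b$ and
$$a_n^+(z)=\sup_{z'}\big(a_n(z')-M|z'-z|_*\big),\qquad a_{n+1}=a_n^+\circ\Phi_L .$$
Then $|a_n|\leq1/2$, and $a_n^+$ is an $M$-Lipschitz majorant of $a_n$. Moreover,
$$a_n(z_0)=\sup_{z_1,\dots,z_n}\Big(b(z_n)-M\sum_{r<n}|z_{r+1}-\Phi_Lz_r|_*\Big).$$
The exact orbit gives a value at least $-1/2$, so only the chains with a penalty at most $1$ matter. By \eqref{M}, these chains satisfy the bound required in Lemma~\ref{chain}. Let $nL\leq1$.

If $a_n(z_0)\neq0$, one of these chains ends in $\supp b$. Lemma~\ref{chain} then places $z_0$ in a fixed bounded part of $\{|H_J|\leq e_0/2\}$. By \eqref{lip}, all the $a_n$ belong to a single class $\mathcal A(C_0)$, with $C_0$ independent of $n$ and $h$.

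For each of these chains, either $b(z_n)=b(\Phi^0_{nL}z_0)=0$ or Lemma~\ref{chain} applies. Therefore
$$a_n\leq b\circ\Phi^0_{nL}+C_b(\e+\ell^{\delta/2}).$$
Since $\Op$ preserves order, Lemma~\ref{step} gives $\tilde U(L)^*\Op(a_n)\tilde U(L)\leq\Op(a_{n+1})+C_bM$. By induction and \eqref{M},
$$\tilde U(nL)^*\Op(b)\tilde U(nL)\leq\Op(a_n)+C_bnM\leq\Op(b\circ\Phi^0_{nL})+C_b(\e+\ell^{\delta/2}).$$
The same inequality for $-b$ proves the proposition at the times $nL$. Finally, for $0\leq t\leq L$ we have $\|b\circ\Phi_t-b\|_\infty\leq C_bL\ell^{\alpha-1}=o(1)$. So Lemma~\ref{step} covers the intermediate times.
\end{proof}

We now return to the true operator $P_h$. Let $\dot b=\xi\cdot\nabla_yb-\nabla V_0\cdot\nabla_\xi b$ be the derivative of $b$ along the background flow.

\begin{Proposition}\label{key}
For all small $h>0$ and all $w\in H^2(\R^d)$, with $\mathcal N=\|w\|+h^{-1}\|P_hw\|$,
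$$\Big|\scal{\dot b(x,hD)w}{w}-\frac2h\operatorname{Im}\scal{P_hw}{b(x,hD)w}\Big|\leq\big(C_b\sqrt\e+o(1)\big)\mathcal N^2 .$$
\end{Proposition}

\begin{proof}
The Weyl symbol of $\Op(b)$ is the convolution of $b$ with a Gaussian of widths $\ell$ and $h/\ell$. Hence $\|\Op(b)-b(x,hD)\|=o(1)$, and likewise for $\dot b$. Every small $h$ is within $O(h^3)$ of $\mathcal S$. Such a change of $h$ alters $h^{-1}P_hw$ by $O(h)\mathcal N$, and the two operators by $O(h^2)$. So we may assume that $h\in\mathcal S$ and work with $\Op$.

Put $\tilde w=\Pi w$. Since $\|W\|\leq C\ell^\alpha$,
$$\|w-\tilde w\|\leq e_0^{-1}\|P^\flat w\|\leq C(h+\ell^\alpha)\mathcal N .$$
We have $\tilde P\tilde w=\Pi P_hw-\Pi W(w-\tilde w)$, and $\ell^{2\alpha}=o(h)$ by \eqref{exponents}. Thus
\begin{equation}\label{fesh}
\|w-\tilde w\|+h^{-1}\|\tilde P\tilde w-\Pi P_hw\|=o(1)\mathcal N .
\end{equation}
Let $A(t)=\tilde U(t)^*\Op(b)\tilde U(t)$, and let $\bar A$ be its mean over $[0,\sqrt\e]$. Integrating the derivative of $\scal{A(t)\tilde w}{\tilde w}$ gives
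$$\e^{-1/2}\scal{(A(\sqrt\e)-A(0))\tilde w}{\tilde w}=\frac2h\operatorname{Im}\scal{\tilde P\tilde w}{\bar A\tilde w}.$$
By Proposition~\ref{egorov} and Taylor's formula, the difference quotient on the left equals $\Op(\dot b)$, and $\bar A$ equals $\Op(b)$, up to operators of norm $C_b\sqrt\e+o(1)$. We conclude with \eqref{fesh} and $(1-\Pi)\Op(b)=O(h^\infty)$.
\end{proof}

\subsection{The observability inequality}

We prove that there are $\e_1,C_*>0$ such that \eqref{obs} holds in every $\e_1$-good medium. By Lemma~\ref{prob}, this gives the first part of Theorem~\ref{main}, after increasing $C_*$.

Suppose the contrary. Then there are $(1/n)$-good media $\rho_n$, whose atoms satisfy \eqref{atoms} with the same constants, and solutions $u_n$ of \eqref{wave} in these media, such that
$$\|\nabla u_n(0)\|=1,\qquad\int_{-T}^T\!\int\phi\,|\partial_tu_n|^2\to0 .$$
Note that $\rho_n\to\rho_0$ uniformly. On bounded time intervals, the $u_n$ have bounded energy and uniformly bounded supports. A subsequence converges in $L^2(\R^d)$, locally uniformly in time, to a solution $u$ for $\rho_0$ with data $(f,0)$, where $f\in H^1_0(\Omega)$.

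\emph{The limit is zero.} We have $\partial_tu=0$ on $(-T,T)\times\{\phi>0\}$. By ($ii$), every point of $\overline\Omega$ is at a distance less than $T$ from $\{\phi>0\}$. Applying (F3) to time mollifications of $\partial_tu$, we see that $\partial_tu=0$ near $\{0\}\times\overline\Omega$. So $f$ is harmonic and compactly supported, and $u=0$.

Hence $v_n=\partial_tu_n\rightharpoonup0$. Let $\mu$ be a defect measure of this sequence, in the variables $(t,x,\tau,\xi)$. Since
$$(\rho_0\partial_t^2-\Delta)v_n=\partial_t^2\big((\rho_0-\rho_n)v_n\big)\to0\quad\text{in }H^{-2}_{\rm loc},$$
the measure is carried by $|\xi|^2=\rho_0\tau^2$. As $v_n$ is real, $\mu$ is even in $(\tau,\xi)$. It suffices to study its part $\mu^+$ in $\tau>0$. We view $\mu^+$ as a measure in $(t,x,\xi/\tau)$, carried by $\{H_0=0\}$.

\emph{The measure follows the background rays.} Let $\chi\in C_c^\infty(\R)$ be real, and let $\mathcal F$ be the unitary Fourier transform in time. For $h=1/\tau>0$, the function $w=\mathcal F(\chi v_n)(\tau)$ satisfies
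$$h^{-1}P_hw=\ii\rho_n\mathcal F(\chi'v_n)-\tfrac h2\rho_n\mathcal F(\chi''v_n).$$
So $w\in H^2$, and $\int_1^\infty\mathcal N^2\ud\tau$ is bounded uniformly in $n$. Fix $\e$ and a large $\tau_0$. For $n\geq1/\e$, we integrate Proposition~\ref{key} over $\tau>\tau_0$. The term containing $\chi''$ contributes $O(1/\tau_0)$. In the two remaining terms we may add the range $0<\tau<\tau_0$. Its contribution tends to zero as $n\to\infty$, because $\chi v_n=\partial_t(\chi u_n)-\chi'u_n$ and $u_n\to0$ strongly.

The symbol $\mathbf 1_{\tau>0}\,b(x,\xi/\tau)$ is smooth and homogeneous for $(\tau,\xi)\neq0$, so (F4) applies. Letting $n\to\infty$, then $\tau_0\to\infty$, and then $\e\to0$, we obtain
$$\int\big(\chi^2\dot b-\rho_0(\chi^2)'b\big)\ud\mu^+=0 .$$
By polarization, $\chi^2$ may be replaced by any test function of $t$. Finite sums of products are dense among test functions. So $\mu^+$ is invariant under the sum of the Hamiltonian field of $H_0$ and the field $-\rho_0\partial_t$. On $\{H_0=0\}$, the integral curves of this smooth field, parametrized by $t$, project to the unit speed geodesics $x(t)$ of $\rho_0\ud x^2$.

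\emph{The measure is zero.} If $x(0)\notin\overline\Omega$, all the $v_n$ vanish near $(0,x(0))$, by finite speed of propagation. If $x(0)\in\overline\Omega$, then by ($ii$) the curve meets $(-T,T)\times\{\phi>0\}$, over which $\mu$ vanishes. By invariance, $\mu=0$, and $v_n\to0$ in $L^2_{\rm loc}$. Multiplying the equation by $\chi u_n$ gives
$$\iint\chi|\nabla u_n|^2=\iint\rho_n\big(\chi v_n^2+\chi'u_nv_n\big)\to0 .$$
This contradicts $E_{u_n}=1/2$, and proves \eqref{obs}.

\subsection{Energy inequality}\label{energy}

The last step is the classical comparison between damped and free waves \cite{Haraux}, a form of which is used in \cite{BM}. Suppose first that there is no noise. Put
$$u(t)=(\tilde p-u_f)(T-t),\qquad u_0(t)=u_{f_n-f}(T-t).$$
These functions have the same Cauchy data at $t=0$, and $\rho\partial_t^2u-\Delta u=-k\phi\partial_tu$. Since $f_{n+1}-f=Qu(T)$,
\begin{equation}\label{loss}
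\|\nabla(f_{n+1}-f)\|^2\leq2E_u(T)=\|\nabla(f_n-f)\|^2-2k\int_0^T\!\!\int\phi|\partial_tu|^2 .
\end{equation}
The difference $v=u-u_0$ has zero data and the source $-k\phi\partial_tu$. The energy estimate gives $\|\sqrt\rho\,\partial_tv(t)\|\leq k\int_0^T\|\rho^{-1/2}\phi\,\partial_tu\|$. Hence, in $L^2((0,T)\times\R^d)$,
$$\|\sqrt\phi\,\partial_tu_0\|_{L^2}\leq\big(1+kT\|\phi/\rho\|_\infty\big)\|\sqrt\phi\,\partial_tu\|_{L^2}.$$
Together with \eqref{obs}, \eqref{loss} and $\rho\geq\rho_0/2$, this gives $\|\mathcal K\|\leq s$.

Next, a solution of $\rho\partial_t^2v-\Delta v+k\phi\partial_tv=k\phi F$ with zero data satisfies
\begin{equation}\label{forced}
2E_v(T)=2k\int_0^T\!\!\int\phi\,(F-\partial_tv)\,\partial_tv\leq\frac k2\int_0^T\!\!\int\phi F^2 .
\end{equation}
By linearity, \eqref{forced} bounds the effect of the noise on one iteration. Summing the geometric series proves \eqref{rate}, and Theorem~\ref{main}. \qed

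\section{Optimality of the exponent}\label{optimal}

We prove Theorem~\ref{sharp} by arranging weak prisms along a circle so that, in spite of their random signs, some ray turns forever. The shooting argument is of the type known as stretching along paths \cite{PZ}. We begin with $d=2$.

\subsection{Construction of the medium}

Fix $0<\lambda<1/100$ with $3/4-2\lambda\geq\alpha$. All the atoms of small level are zero. For large $j$, put $\ell=\ell_j$ and
$$R_j=\tfrac14+\ell^{1/2},\quad\vartheta=\frac{2\pi}{\lfloor\ell^{-1/2}\rfloor},\quad n=\lfloor\ell^{-1/2+2\lambda}\rfloor,\quad a=20j^2\ell,\quad\xi_*=j^3\ell^{1/2}.$$
On the circle of radius $R_j$, place \emph{stations} at angular intervals $\vartheta$. At each station use Cartesian coordinates $(x,y)$, with $x$ tangent to the circle and pointing towards the next station, and $y$ pointing outwards.

Choose $\chi_1\in C_c^\infty(0,2)$ with $\chi_1\geq0$ and $\int\chi_1=2$. Choose $\chi_2\in C_c^\infty(-5,5)$ with $\chi_2'=1$ on $[1,3]$ and $\chi_2'=-1$ on $[-3,-1]$. The atoms of a station are
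$$\ell^{3/4-2\lambda-\alpha}\,\chi_1(x/\ell-2r)\,\chi_2(y/\ell-10q),\qquad0\leq r<n,\quad1\leq q\leq j^2 .$$
Their centres are at least $2\ell$ apart, so they can be indexed by distinct nearest points of $\ell\Z^2$, and \eqref{atoms} holds. They enter $\rho$ with the amplitude $\e_j=\sigma\ell^{3/4-2\lambda}$. We choose $\sigma_1\leq1$ so that $\rho\geq1/2$ for $\sigma<\sigma_1$.

A station lies in the box $0\leq x\leq2n\ell$, $|y|\leq a$, and $n\ell=o(\vartheta)$. The atoms of the other levels are at a distance at least $\ell^{1/2}/C$ from the circle. In particular, $\rho$ is smooth near it.

The $n$ atoms with the same $q$ form a \emph{channel}. It contains two \emph{lanes}, of width $2\ell$, on which $\chi_2'=\pm1$. Let $S_r$ be the sum of the first $r$ signs of the channel. We call the channel \emph{active} if
$$|S_n|\geq\ell^{\lambda/2}\sqrt n,\qquad\max_{r\leq n}|S_r|\leq\ell^{-\lambda/2}\sqrt n .$$
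By the central limit theorem and Kolmogorov's inequality, this has probability at least $1/2$ for large $j$. Some station of level $j$ has no active channel with probability at most $2^{j/2-j^2}$. So, almost surely, every station of every large level has an active channel. This event does not depend on $\sigma$. We assume that it holds, fix $\sigma$, and take $j$ large.

\subsection{A trapped ray}

Rays are the trajectories of zero energy for the potential $-\rho/2$. With $x$ as the parameter and $\xi$ as the momentum in the direction $y$, they solve
$$\frac{\mathrm dy}{\mathrm dx}=\frac\xi{\sqrt{\rho-\xi^2}},\qquad\frac{\mathrm d\xi}{\mathrm dx}=\frac{\partial_y\rho}{2\sqrt{\rho-\xi^2}} .$$
Consider the rays that enter a station, at $x=0$, with data in the rectangle $\mathcal D=\{|y|\leq a,\ |\xi|\leq\xi_*\}$. Across the station, $|\xi|\leq\xi_*+Cn\e_j\leq C\ell^{1/4}$. Let $(y_e,\xi_e)$ be the data at $x=2n\ell$. Rays are straight where $|y|>a$, so $|y_e|\leq a+4n\ell|\xi_e|$.

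The ray then goes straight to the radial line through the next station, and crosses it transversally. It stays within $C\ell^{3/4}$ of the circle, and so meets no other atom. Its data $(y',\xi')$ in the coordinates of the next station depend continuously on $(y,\xi)\in\mathcal D$. Since $\vartheta^2=O(\ell)$ and $n\ell=o(\vartheta)$,
\begin{equation}\label{transfer}
y'=(1+o(1))R_j\vartheta\,\xi_e+O(a),\qquad\xi'=\xi_e+O(\vartheta).
\end{equation}
If $|y'|\leq a$, it follows that $|\xi'|\leq Cj^2\ell^{1/2}\leq\xi_*$. In other words,
\begin{equation}\label{return}
|y'|\leq a\quad\Longrightarrow\quad(y',\xi')\in\mathcal D .
\end{equation}

Now let a ray of $\mathcal D$ enter at the centre of a lane of an active channel. While it stays in the lane, an atom of sign $\omega$ changes $\xi$ by $\pm\e_j\omega\,(1+O(\ell^{1/2}))$, where $\pm$ is the sign of $\chi_2'$ on the lane. The errors add up to $O(n\e_j\ell^{1/2})=O(\ell^{3/4})$. As $\e_j\sqrt n\sim\sigma\ell^{1/2-\lambda}$, we get $|\xi|\leq C\ell^{1/2-3\lambda/2}$. The transverse displacement is at most
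$$Cn\ell\cdot\ell^{1/2-3\lambda/2}\leq C\ell^{1+\lambda/2}<\ell .$$
So the ray never leaves its lane, and
$$\xi_e=\pm\e_jS_n+O(\xi_*),\qquad\e_j|S_n|\geq\tfrac\sigma2\ell^{1/2-\lambda/2}\gg\xi_* .$$
By \eqref{transfer}, one of the two lanes gives $y'>a$ and the other gives $y'<-a$.

Call \emph{crossing} a continuous path in $\mathcal D$ that joins the sides $y=-a$ and $y=a$. A crossing passes through the centres of both lanes. By the intermediate value theorem and \eqref{return}, it has a subpath whose image is a crossing at the next station. Repeating this gives nested compact intervals of parameters. A point of their intersection defines a ray that passes through the stations forever. It stays in a thin annulus, compactly contained in $B(0,1/2)$, near which $\rho$ is smooth.

If $d\geq3$, multiply each atom by $\chi_3(x''/\ell)$, where $x''\in\R^{d-2}$ and $\chi_3$ is a test function equal to $1$ near $0$. The plane $x''=0$ is invariant, so the same ray is trapped.

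\subsection{Proof of Theorem~\ref{sharp}}

Given $T$, apply (F5) to a segment of length $2T$ of the trapped ray, with $O\subset B(0,1/2)$. Put $F_n=2v_n(0)\in H^1_0(\Omega)$. The function $v_n(t)+v_n(-t)$ has the Cauchy data $(F_n,0)$ and vanishes where $\phi>0$. It differs from $u_{F_n}$ by a function whose energy tends to zero, uniformly on $[0,T]$. Hence
$$\|\nabla F_n\|=2,\qquad\int_0^T\!\!\int\phi\,|\partial_tu_{F_n}|^2\to0,$$
and \eqref{obs} fails.

Finally, $\|\mathcal K\|\leq1$ by \eqref{loss}. The difference $v=u-u_0$ of Section~\ref{energy} satisfies \eqref{forced} with $F=-\partial_tu_0$. This gives $\|\nabla(\mathcal KF_n-F_n)\|\to0$. So $1$ belongs to the spectrum of $\mathcal K$. \qed

\section{Conclusions}

For small random perturbations of the form \eqref{model} with $\alpha>3/4$, it is enough to check visibility on the smooth background. With high probability, TAT is then Lipschitz stable and BFN converges at a rate that does not depend on the fine structure of the medium. Below $3/4$, this is no longer true for all fields of the class.

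Several questions remain. The endpoint $\alpha=3/4$ is not covered. The constants $\sigma_0$ and $C_*$ come from a compactness argument and are not explicit. The counterexample uses specially placed atoms, so it does not determine the threshold for statistically homogeneous fields. That threshold could be lower, because the finer scales may scatter a wave away from the exceptional rays of the coarser ones.

\end{document}
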